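# Convex hulls of simultaneously diagonalizable QCQPs: exact relaxations whose order does not depend on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamada and Takeda showed that, under Slater conditions, two convex quadratic inequalities describe the convex hull of the epigraph of a quadratically constrained quadratic program (QCQP) with one constraint. With more constraints the corresponding relaxation is generally inexact, and later work has mainly sought conditions that make it exact. We describe the convex hull for any number $m$ of constraints, whether or not that relaxation is exact. We assume that the QCQP is feasible and that its Hessians are simultaneously diagonalizable and have a positive definite nonnegative combination. For $m=1$, all of this follows from the Slater conditions. First, we prove that a linear inequality is valid exactly when a local consistency test on groups of $m-1$ variables certifies it. The number $m-1$ is optimal. Second, we prove that convexification in one variable at a time reaches the convex hull within $(8m)^{m+2}$ rounds, whatever the number of variables. For $m=2$, one round suffices. The proofs rest on an identity obtained from the Brouwer degree.

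**Keywords** Nonconvex quadratically constrained quadratic program · Convex hull · Simultaneous diagonalization · Lift-and-project · Brouwer degree

## 1 Introduction

This paper concerns the QCQP with $m\ge1$ constraints

$$
\begin{array}{ll}
\underset{\boldsymbol x\in\mathbb R^n}{\text{minimize}} & f_0(\boldsymbol x)\\
\text{subject to} & f_i(\boldsymbol x)\le 0,\quad i=1,\dots,m,
\end{array}\tag{1}
$$

where $f_i(\boldsymbol x)=\boldsymbol x^\top Q_i\boldsymbol x+2\boldsymbol q_i^\top\boldsymbol x+\gamma_i$ and the symmetric matrices $Q_i$ may be indefinite. Its epigraph is

$$
\Delta:=\{(\boldsymbol x,t)\mid f_0(\boldsymbol x)\le t,\ f_i(\boldsymbol x)\le0,\ i=1,\dots,m\}.
$$

A description of $\operatorname{conv}(\Delta)$ gives an exact convex reformulation of (1), and the reformulation stays exact when a linear term is added to the objective.

For $m=1$, Yamada and Takeda [22, Theorem 2] proved under primal and dual Slater conditions that $\operatorname{conv}(\Delta)$ is defined by two convex aggregations of the inequalities in $\Delta$. Their relaxation has a natural analogue $\Delta_{\rm rel}$ for every $m$, namely the projected semidefinite programming (SDP) relaxation. Wang and Kılınç-Karzan [19, 20] determined when $\Delta_{\rm rel}=\operatorname{conv}(\Delta)$ for a broad class that includes all diagonal QCQPs with a positive definite aggregation. However, equality can fail as soon as $m=2$, and exactness conditions do not say what must then be added to $\Delta_{\rm rel}$.

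We answer this question for feasible QCQPs whose matrices $Q_0,\dots,Q_m$ are simultaneously diagonalizable and have a positive definite nonnegative combination. This class contains every instance covered by [22, Theorem 2]. It also contains the feasible trust region subproblems with additional linear, ball and reverse ball constraints. For this class we prove the following.

- The relaxation obtained by requiring local consistency on groups of $m-1$ variables equals $\operatorname{conv}(\Delta)$ (Theorem 1).
- A lift-and-project operator that convexifies one variable at a time reaches $\operatorname{conv}(\Delta)$ after a number of rounds bounded in terms of $m$ alone (Theorem 2).
- For $m=2$, $\operatorname{conv}(\Delta)$ is the intersection of the convex hulls of $n$ explicit sets, each nonconvex in only one variable (Corollary 1).
- For every $m\ge2$, neither groups of $m-2$ variables nor $m-2$ rounds suffice in general (Theorem 3).

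When $m=1$, Theorems 1 and 2 both reduce to the theorem of Yamada and Takeda. To our knowledge, no bound independent of $n$ was previously available for either construction when $m\ge2$. The results are structural, and we make no claim about running times.

Section 2 reviews earlier convex hull results. Section 3 defines the two relaxations and states the main theorems. Section 4 treats special cases, Sect. 5 gives the lower bound, and Sect. 6 concludes. Theorems 1 and 2 are proved in the Appendix.

We write $[n]=\{1,\dots,n\}$. The vector $\boldsymbol x^2$ has entries $x_j^2$, and $\boldsymbol x_I$ is the subvector indexed by $I\subseteq[n]$. The space $\mathbb R^\emptyset$ is a single point. The vector of ones is $\boldsymbol e$, the $j$th unit vector is $\boldsymbol e_j$, and $\boldsymbol e_S=\sum_{j\in S}\boldsymbol e_j$.

## 2 Existing convex hull results

### 2.1 The basic relaxation and the case of one constraint

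Suppose that $Q_i=\operatorname{diag}(\boldsymbol a_i)$ for all $i$. Following Ben-Tal and den Hertog [3], replace $\boldsymbol x^2$ by a new variable $\boldsymbol y$ and put

$$
\ell_i(\boldsymbol x,\boldsymbol y):=\boldsymbol a_i^\top\boldsymbol y+2\boldsymbol q_i^\top\boldsymbol x+\gamma_i,
$$

$$
P:=\{(\boldsymbol x,\boldsymbol y,t)\mid \boldsymbol y\ge\boldsymbol x^2,\ \ell_0(\boldsymbol x,\boldsymbol y)\le t,\ \ell_i(\boldsymbol x,\boldsymbol y)\le0,\ i=1,\dots,m\}.
$$

The basic relaxation is $\Delta_{\rm rel}:=\pi(P)$, where $\pi(\boldsymbol x,\boldsymbol y,t)=(\boldsymbol x,t)$.

Let $\Lambda:=\{\boldsymbol\xi=(\xi_0,\dots,\xi_m)\ge\boldsymbol 0\mid \boldsymbol e^\top\boldsymbol\xi=1\}$, and define

$$
\boldsymbol d(\boldsymbol\xi):=\sum_{i=0}^m\xi_i\boldsymbol a_i,\qquad I(\boldsymbol\xi):=\{j\in[n]\mid d_j(\boldsymbol\xi)<0\}.
$$

Thus $I(\boldsymbol\xi)$ lists the variables in which the aggregation $\sum_i\xi_if_i$ is strictly concave.

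Let $E_j:=\{(\boldsymbol x,\boldsymbol y,t)\mid y_j=x_j^2\}$. Restoring these equations for $j\in J$ gives the set $S_J:=\pi(P\cap\bigcap_{j\in J}E_j)$. Farkas' lemma, applied to the variable $\boldsymbol y-\boldsymbol x^2$, shows that

$$
S_J=\Big\{(\boldsymbol x,t)\ \Big|\ \sum_{i=0}^m\xi_if_i(\boldsymbol x)\le\xi_0t\ \text{ for all }\boldsymbol\xi\in\Lambda_J\Big\},\qquad
\Lambda_J:=\{\boldsymbol\xi\in\Lambda\mid I(\boldsymbol\xi)\subseteq J\}.\tag{2}
$$

The set $\Lambda_J$ is a polytope, so only its vertices are needed in (2). We have $S_\emptyset=\Delta_{\rm rel}$ and $S_{[n]}=\Delta$.

For $m=1$, the dual Slater condition makes $\Lambda_\emptyset$ a segment. Its endpoints give the two inequalities of [22], and Theorem 2 of that paper states that $\Delta_{\rm rel}=\operatorname{conv}(\Delta)$. Related reformulations, algorithms and weaker hypotheses for one constraint appear in [14, 18].

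### 2.2 Exactness conditions for several constraints

Burer and Ye [8] gave sufficient conditions for a diagonal QCQP and its SDP relaxation to have equal optimal values. For the convex hull, Wang and Kılınç-Karzan [20, Theorem 3] gave a necessary and sufficient condition when the convex multipliers form a polyhedron. They also proved exactness when each $Q_i$ consists of at least $m$ copies of one block, in a common block structure. Both results assume a positive definite aggregation.

A second line of work allows aggregations with one negative eigenvalue after homogenization. It covers two strict inequalities [23], three strict inequalities with a positive definite linear combination [10], and systems with hidden hyperplane convexity [5]. Blekherman and Dunbar [6] treat certain triples of quadrics with no common real projective zero. The hypotheses of [6, 10] fail for the inequalities defining $\Delta$, whose homogenizations all vanish in the direction of $t$. Xu and Pokutta [21] recently obtained cuts by convexifying the two-dimensional image of two inequalities.

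For fixed $m$ with one ellipsoidal constraint, (1) can be solved approximately in polynomial time [4]. That algorithm does not provide a relaxation of the kind studied here.

### 2.3 Hierarchies of relaxations

Our two constructions are continuous versions of tools from 0–1 programming: the hierarchy of Sherali and Adams [17], and the lift-and-project operator of Balas, Ceria and Cornuéjols [2]. In the first we impose a bound on the objective as a constraint before lifting, a device also used in [15].

For $n$ binary variables, lift-and-project terminates after $n$ rounds, and a single linear inequality can require all of them [9, 12]. For compact sets defined by quadratic inequalities, the successive relaxations of Kojima and Tunçel [16] converge to the convex hull in the limit. Our aim is finite termination at an order independent of $n$.

## 3 Proposed relaxations

### 3.1 Assumptions

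**Assumption 1**

(a) Problem (1) is feasible.

(b) There is $\hat{\boldsymbol\xi}\in\Lambda$ such that $\sum_{i=0}^m\hat\xi_iQ_i\succ O$.

(c) The matrices $Q_0,\dots,Q_m$ are diagonal.

Condition (c) covers all matrices that are simultaneously diagonalizable by congruence, after a linear change of variables. A small perturbation lets us take $\hat\xi_0>0$ in (b), so (b) is the dual Slater condition. For $m=1$, condition (b) implies simultaneous diagonalizability. We do not need a strictly feasible point.

For $\boldsymbol c\in\mathbb R^n$, let $\omega(\boldsymbol c)$ be the infimum of $f_0(\boldsymbol x)-\boldsymbol c^\top\boldsymbol x$ over the feasible set. The set $\Delta$ is the epigraph of a proper lower semicontinuous function that dominates the strongly convex quadratic $\sum_i\hat\xi_if_i/\hat\xi_0$. The epigraph of a proper lower semicontinuous function with superlinear growth has a closed convex hull [13, Lemma X.1.5.3]. Hence

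$$
\operatorname{conv}(\Delta)=\{(\boldsymbol x,t)\mid t-\boldsymbol c^\top\boldsymbol x\ge\omega(\boldsymbol c)\ \text{ for all }\boldsymbol c\in\mathbb R^n\}.\tag{3}
$$

### 3.2 Locally consistent relaxation

Given $\boldsymbol c\in\mathbb R^n$ and $\tau\in\mathbb R$, consider the relaxed sublevel set

$$
Z=Z(\boldsymbol c,\tau):=\{(\boldsymbol x,\boldsymbol y)\mid \boldsymbol y\ge\boldsymbol x^2,\ \ell_0(\boldsymbol x,\boldsymbol y)-\boldsymbol c^\top\boldsymbol x\le\tau,\ \ell_i(\boldsymbol x,\boldsymbol y)\le0,\ i=1,\dots,m\}.
$$

It is convex, and it is compact by Assumption 1(b). For $I\subseteq[n]$, define the compact set

$$
Z_I:=\{\boldsymbol x_I\mid(\boldsymbol x,\boldsymbol y)\in Z,\ \boldsymbol y_I=\boldsymbol x_I^2\}\subseteq\mathbb R^I.
$$

A vector belongs to $Z_I$ when the convex relaxation remains feasible after the variables in $I$ are fixed at that vector. In particular, $Z_\emptyset$ is nonempty exactly when $Z$ is.

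We call $Z$ **$r$-consistent** if there are probability measures $\mu_I$ supported on $Z_I$, one for each $I$ with $|I|\le r$, such that $\mu_J$ is the marginal of $\mu_I$ whenever $J\subseteq I$. The measures are not required to come from a joint distribution on $\mathbb R^n$. Put

$$
\omega_r(\boldsymbol c):=\inf\{\tau\mid Z(\boldsymbol c,\tau)\text{ is }r\text{-consistent}\},
$$

$$
\Delta_r:=\{(\boldsymbol x,t)\mid t-\boldsymbol c^\top\boldsymbol x\ge\omega_r(\boldsymbol c)\ \text{ for all }\boldsymbol c\in\mathbb R^n\}.
$$

Zero-consistency means that $Z\neq\emptyset$. By (2), $\Delta_{\rm rel}$ is the epigraph of a closed proper convex function. Therefore $\Delta_{\rm rel}=\Delta_0\supseteq\Delta_1\supseteq\cdots$.

**Theorem 1** *Under Assumption 1, the following are equivalent for every $\boldsymbol c$ and $\tau$.*

(i) *Some feasible point $\boldsymbol x$ of (1) satisfies $f_0(\boldsymbol x)-\boldsymbol c^\top\boldsymbol x\le\tau$.*

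(ii) *The set $Z(\boldsymbol c,\tau)$ is $(m-1)$-consistent.*

(iii) *There is no family of continuous functions $h_I:\mathbb R^I\to\mathbb R$, $|I|\le m-1$, such that each $h_I$ vanishes on $Z_I$ and*

$$
\sum_{|I|\le m-1}h_I(\boldsymbol\theta_I)=1\qquad\text{for all }\boldsymbol\theta\in\mathbb R^n.\tag{4}
$$

*Consequently, $\Delta_{m-1}=\operatorname{conv}(\Delta)$.*

We prove the theorem in the Appendix and outline the main step here. If (i) fails, we can choose for each $\boldsymbol x$ a multiplier $\boldsymbol\sigma(\boldsymbol x)$ whose aggregation is violated at $\boldsymbol x$. We linearize the concave part of this aggregation at $\boldsymbol\theta$, as in the concave–convex procedure [25], and take the gradient at $\boldsymbol x$. This defines a map of degree one.

We then split the integral formula for the degree according to the set $I=I(\boldsymbol\sigma(\boldsymbol x))$. The part belonging to $I$ depends only on $\boldsymbol\theta_I$, and it is zero if $|I|\ge m$. The remaining parts are the functions $h_I$, which may take both signs.

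The idea of studying quadratic systems topologically, through the inertia of their aggregations, is due to Agrachev; see [1] and its application in [6]. The number $m-1$ also agrees with Yuan's result [24] for the two-ellipsoid problem, where some Lagrangian Hessian at a global minimizer has at most one negative eigenvalue.

### 3.3 Successive convexification in single variables

The definition of $\Delta_r$ treats each direction $\boldsymbol c$ separately. Our second construction acts directly on the set $P$. For a convex set $C\subseteq P$, let

$$
N(C):=\bigcap_{j=1}^n\operatorname{conv}(C\cap E_j).
$$

Put $N^0(P)=P$ and $N^{k+1}(P)=N(N^k(P))$. These sets are convex and decreasing, and each contains $(\boldsymbol x,\boldsymbol x^2,t)$ for all $(\boldsymbol x,t)\in\Delta$. The usual sequential convexification argument gives exactness after $n$ rounds. The next theorem removes the dependence on $n$.

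**Theorem 2** *Under Assumption 1, $\pi(N^{R}(P))=\operatorname{conv}(\Delta)$ for*

$$
R=\sum_{r=1}^{m-1}(8r+1)^{m+1}\le(8m)^{m+2}.
$$

The proof is also in the Appendix. For $m=1$ the sum is empty, so the statement is $\Delta_{\rm rel}=\operatorname{conv}(\Delta)$.

The degree argument gives a family of infeasibility certificates, each of which fixes at most $m-1$ variables. We show that a set of variables of bounded size meets every relevant certificate. Fixing these variables shortens all the certificates at once, and we repeat this at most $m-1$ times. This pattern is familiar from decision tree complexity [7]. The step specific to QCQPs is the size bound in Lemma 2.

## 4 Explicit descriptions in special cases

### 4.1 Two constraints

Consistency of order one imposes no relation between different variables. This gives a formula in the original space.

**Corollary 1** *Under Assumption 1 with $m=2$,*

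$$
\operatorname{conv}(\Delta)=\pi(N(P))=\bigcap_{j=1}^n\operatorname{conv}(S_{\{j\}}).
$$

*Each $S_{\{j\}}$ is defined by at most $n+2$ quadratic inequalities, all of which are convex once $x_j$ is fixed.*

*Proof* Each displayed set is contained in the next. Let $\tau<\omega(\boldsymbol c)$. If all the sets $Z_{\{j\}}$ were nonempty, point masses on them would make $Z$ 1-consistent, contrary to Theorem 1. So some $Z_{\{j\}}$ is empty. Then $t-\boldsymbol c^\top\boldsymbol x>\tau$ holds on $S_{\{j\}}$, and hence on its convex hull. Since $\boldsymbol c$ and $\tau<\omega(\boldsymbol c)$ are arbitrary, (3) gives the reverse inclusion.

The polygon $\Lambda_{\{j\}}$ is defined by $n+2$ inequalities, so it has at most $n+2$ vertices. The last assertion now follows from (2). □

### 4.2 Linear, ball and reverse ball constraints

**Corollary 2** *Under Assumption 1, suppose that $J\subseteq[n]$ contains every set $I(\boldsymbol\xi)$, $\boldsymbol\xi\in\Lambda$, that has at most $m-1$ elements. Then $\operatorname{conv}(\Delta)=\operatorname{conv}(S_J)$.*

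*Proof* We have $\Delta\subseteq S_J$. Let $\tau<\omega(\boldsymbol c)$. By Lemma 1(a) in the Appendix, (4) holds with functions $h_I$ that vanish on $Z_I$ and are identically zero unless $I\subseteq J$. If some $(\boldsymbol x,\boldsymbol y)\in Z$ satisfied $\boldsymbol y_J=\boldsymbol x_J^2$, every term of (4) would vanish at $\boldsymbol\theta=\boldsymbol x$. Hence $t-\boldsymbol c^\top\boldsymbol x>\tau$ on $S_J$, and (3) completes the proof. □

For example, let $Q_1,\dots,Q_m$ be arbitrary real multiples of the identity. Diagonalize $Q_0$ orthogonally, with its eigenvalues in increasing order. Every $I(\boldsymbol\xi)$ is then an initial segment of $[n]$, so we may take $J=[\min\{m-1,n\}]$. Thus only the variables belonging to the $m-1$ smallest eigenvalues need to be kept nonconvex.

The choice $J=\emptyset$ recovers the diagonal case of the repeated-block result of [20] mentioned in Sect. 2.2.

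## 5 A lower bound on the order

The next example embeds in a QCQP the polytope $\{\boldsymbol u\in[0,1]^n\mid\boldsymbol e^\top\boldsymbol u\ge1/2\}$, whose lift-and-project rank is known from [9, 12]. We include the short argument.

**Theorem 3** *For every $m\ge2$ there is a strictly feasible instance satisfying Assumption 1 for which both $\Delta_{m-2}$ and $\pi(N^{m-2}(P))$ strictly contain $\operatorname{conv}(\Delta)$.*

*Proof* Take $n=m-1$ and

$$
f_0(\boldsymbol x)=\sum_{j=1}^n(x_j^2-x_j),\qquad f_j(\boldsymbol x)=1-x_j^2\quad(j\in[n]),\qquad f_m(\boldsymbol x)=\boldsymbol e^\top\boldsymbol x-n+1.
$$

Here $Q_0\succ O$, and $-2\boldsymbol e$ is strictly feasible. A feasible point has $|x_j|\ge1$ for all $j$ and $x_j\le-1$ for some $j$. Hence $t\ge2$ on $\operatorname{conv}(\Delta)$.

For $\boldsymbol u\in[0,1]^n$, put $\boldsymbol z(\boldsymbol u):=(\boldsymbol e-2\boldsymbol u,\ \boldsymbol e,\ 2\boldsymbol e^\top\boldsymbol u)$. This point is in $P$ if $\boldsymbol e^\top\boldsymbol u\ge1/2$, and in $E_j$ if $u_j\in\{0,1\}$. Let $\bar{\boldsymbol u}=\boldsymbol e/(n+1)$. The point $\pi(\boldsymbol z(\bar{\boldsymbol u}))$ has $t=2n/(n+1)<2$, so it suffices to show that it belongs to both relaxations.

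*Membership in $\pi(N^{m-2}(P))$.* We claim that $\boldsymbol z(\boldsymbol e_S/(2s-k))\in N^k(P)$ whenever $0\le k<s=|S|$. This is clear for $k=0$. For $k\ge1$ and $j\in S$,

$$
\frac{\boldsymbol e_S}{2s-k}=\frac{1}{2s-k}\,\boldsymbol e_j+\frac{2s-k-1}{2s-k}\cdot\frac{\boldsymbol e_{S\setminus\{j\}}}{2(s-1)-(k-1)}.
$$

By induction, the point lies in $\operatorname{conv}(N^{k-1}(P)\cap E_j)$. In particular it lies in $N^{k-1}(P)$, and for $j\notin S$ it also lies in $E_j$. This proves the claim. Now take $S=[n]$ and $k=n-1=m-2$.

*Membership in $\Delta_{m-2}$.* Fix $\boldsymbol c$. At $\boldsymbol z(\boldsymbol u)$, the function $t-\boldsymbol c^\top\boldsymbol x$ equals $\boldsymbol w^\top\boldsymbol u$ plus a constant, where $\boldsymbol w=2(\boldsymbol e+\boldsymbol c)$. Let $\tau$ be its value at $\boldsymbol z(\bar{\boldsymbol u})$. We show that $Z(\boldsymbol c,\tau)$ is $(n-1)$-consistent.

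The vectors $\boldsymbol u=\boldsymbol e,\boldsymbol e_1,\dots,\boldsymbol e_n$ give points of $\Delta$. If one of them satisfies $\boldsymbol w^\top\boldsymbol u\le\boldsymbol w^\top\bar{\boldsymbol u}$, we use its point masses.

Otherwise $W:=\boldsymbol e^\top\boldsymbol w>0$ and $w_l>W/(n+1)$ for all $l$. It follows that $w_l/2\le W/(n+1)=\boldsymbol w^\top\bar{\boldsymbol u}$ for all $l$. Taking $\boldsymbol u=\boldsymbol e_l/2$ shows that $(\boldsymbol e-\boldsymbol e_l,\boldsymbol e)\in Z$ for all $l$. Therefore $Z_I$ contains the vector of ones whenever $|I|\le n-1$, and the point masses at these vectors are consistent. □

## 6 Conclusions

We extended the convex hull theorem of [22] from one constraint to any number $m$, for feasible, simultaneously diagonalizable QCQPs satisfying the dual Slater condition. Local consistency of order $m-1$ gives the convex hull, and this order is optimal. Convexification in single variables also terminates after a number of rounds independent of the dimension.

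For $m\ge3$, the worst-case number of rounds lies between $m-1$ and $(8m)^{m+2}$, and we do not know whether it is polynomial in $m$. Simultaneous diagonalizability is a real restriction when $m\ge2$. Both constructions also range over a continuum of variable values, so their use in computation requires a discretization, which we leave for future work.

## A Proofs of Theorems

Throughout the Appendix, Assumption 1 holds and $\boldsymbol c,\tau$ are fixed. Put $g_0=\ell_0-\boldsymbol c^\top\boldsymbol x-\tau$ and $g_i=\ell_i$ for $i\ge1$, so that $Z=\{(\boldsymbol x,\boldsymbol y)\mid\boldsymbol y\ge\boldsymbol x^2,\ \boldsymbol g(\boldsymbol x,\boldsymbol y)\le\boldsymbol 0\}$. Write

$$
\boldsymbol\xi^\top\boldsymbol g(\boldsymbol x,\boldsymbol y)=\boldsymbol d(\boldsymbol\xi)^\top\boldsymbol y+2\boldsymbol b(\boldsymbol\xi)^\top\boldsymbol x+\gamma(\boldsymbol\xi),
$$

where $\boldsymbol d$, $\boldsymbol b$ and $\gamma$ are linear in $\boldsymbol\xi$.

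We use one standard fact from degree theory [11, Chap. 5]. Let $B\subset\mathbb R^n$ be a closed ball, and let $F,\tilde F:B\to\mathbb R^n$ be Lipschitz maps that agree on $\partial B$. Then, for every bounded Borel function $u$,

$$
\int_Bu(F(\boldsymbol x))\det DF(\boldsymbol x)\,d\boldsymbol x=\int_Bu(\tilde F(\boldsymbol x))\det D\tilde F(\boldsymbol x)\,d\boldsymbol x.\tag{5}
$$

Indeed, the left side equals $\int u(\boldsymbol z)\deg(F,\operatorname{int}B,\boldsymbol z)\,d\boldsymbol z$, and the degree depends only on the boundary values.

### The degree identity

**Lemma 1** *Suppose that no $\boldsymbol x$ satisfies $\boldsymbol g(\boldsymbol x,\boldsymbol x^2)\le\boldsymbol 0$.*

(a) *There are continuous functions $h_I$, $|I|\le m-1$, that satisfy (4) and vanish on $Z_I$. Moreover, $h_I\equiv0$ unless $I=I(\boldsymbol\xi)$ for some $\boldsymbol\xi\in\Lambda$.*

(b) *For every $\boldsymbol\theta\in\mathbb R^n$ there are $\boldsymbol\xi\in\Lambda$, $\boldsymbol p\in\mathbb R^n$ and $\kappa>0$ such that $|I(\boldsymbol\xi)|\le m-1$, $p_j=\theta_j$ for $j\in I(\boldsymbol\xi)$, and*

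$$
\boldsymbol\xi^\top\boldsymbol g(\boldsymbol x,\boldsymbol y)=\kappa+\sum_{j=1}^nd_j(\boldsymbol\xi)\,(y_j-2p_jx_j+p_j^2)\qquad\text{for all }(\boldsymbol x,\boldsymbol y).\tag{6}
$$

*Proof* **Step 1: a violated multiplier.** By Assumption 1(b), there is $\rho_0$ such that $\hat{\boldsymbol\xi}^\top\boldsymbol g(\boldsymbol x,\boldsymbol x^2)>0$ whenever $\|\boldsymbol x\|\ge\rho_0$. Let $\chi:\mathbb R^n\to[0,1]$ be Lipschitz, equal to $1$ for $\|\boldsymbol x\|\le\rho_0$ and to $0$ for $\|\boldsymbol x\|\ge\rho_0+1$. Let $\boldsymbol g^+(\boldsymbol x)$ be the componentwise positive part of $\boldsymbol g(\boldsymbol x,\boldsymbol x^2)$, which is never zero by hypothesis. Define

$$
\boldsymbol w(\boldsymbol x):=\chi(\boldsymbol x)\boldsymbol g^+(\boldsymbol x)+(1-\chi(\boldsymbol x))\hat{\boldsymbol\xi},\qquad
\boldsymbol\sigma(\boldsymbol x):=\frac{\boldsymbol w(\boldsymbol x)}{\boldsymbol e^\top\boldsymbol w(\boldsymbol x)}\in\Lambda.
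$$

The map $\boldsymbol\sigma$ is locally Lipschitz and equals $\hat{\boldsymbol\xi}$ for $\|\boldsymbol x\|\ge\rho_0+1$. It satisfies $\boldsymbol\sigma(\boldsymbol x)^\top\boldsymbol g(\boldsymbol x,\boldsymbol x^2)>0$ everywhere.

Let $A(\boldsymbol x):=\operatorname{diag}(\boldsymbol d(\hat{\boldsymbol\xi}))\boldsymbol x+\boldsymbol b(\hat{\boldsymbol\xi})$, an affine bijection with positive determinant. Let $B$ be the closed ball of radius $\rho\ge\rho_0+1$ about the origin. Choose $\rho$ so large that $A(B)$ contains the unit ball and $\boldsymbol x\in B$ for all $(\boldsymbol x,\boldsymbol y)\in Z$. Put

$$
\delta:=\min_{\boldsymbol x\in B}\boldsymbol\sigma(\boldsymbol x)^\top\boldsymbol g(\boldsymbol x,\boldsymbol x^2)>0.
$$

**Step 2: a map of degree one.** For $\boldsymbol\theta\in\mathbb R^n$, define the Lipschitz map $\Phi_{\boldsymbol\theta}:B\to\mathbb R^n$ by

$$
\Phi_{\boldsymbol\theta}(\boldsymbol x)_j:=\max\{d_j(\boldsymbol\sigma(\boldsymbol x)),0\}\,x_j+\min\{d_j(\boldsymbol\sigma(\boldsymbol x)),0\}\,\theta_j+b_j(\boldsymbol\sigma(\boldsymbol x)).
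$$

It agrees with $A$ on $\partial B$. Take $0<\varepsilon<\min\{1,\delta/(4\rho)\}$. Let $\beta\ge0$ be a continuous function with integral one, supported in the ball of radius $\varepsilon$ about the origin. By (5),

$$
\int_B\beta(\Phi_{\boldsymbol\theta})\det D\Phi_{\boldsymbol\theta}\,d\boldsymbol x=\int_B\beta(A)\det DA\,d\boldsymbol x=1.\tag{7}
$$

**Step 3: splitting the integral.** Partition $B$ into the Borel sets $B_I:=\{\boldsymbol x\in B\mid I(\boldsymbol\sigma(\boldsymbol x))=I\}$, $I\subseteq[n]$. Identify the affine hull of $\Lambda$ with $\mathbb R^m$, write $I^c=[n]\setminus I$, and define

$$
\Psi_I(\boldsymbol x):=(\boldsymbol\sigma(\boldsymbol x),\boldsymbol x_{I^c})\in\mathbb R^{m+n-|I|},\qquad
G_I(\boldsymbol\xi,\boldsymbol z)_j:=\begin{cases}d_j(\boldsymbol\xi)\theta_j+b_j(\boldsymbol\xi),&j\in I,\\ d_j(\boldsymbol\xi)z_j+b_j(\boldsymbol\xi),&j\in I^c.\end{cases}
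$$

The polynomial map $G_I$ depends on $\boldsymbol\theta$ only through $\boldsymbol\theta_I$. Neither $B_I$ nor $\Psi_I$ depends on $\boldsymbol\theta$.

On $B_I$ we have $\Phi_{\boldsymbol\theta}=G_I\circ\Psi_I$. Lipschitz maps that agree on a measurable set have equal derivatives almost everywhere on that set. Hence (7) becomes $\sum_{I\subseteq[n]}h_I(\boldsymbol\theta_I)=1$, where

$$
h_I(\boldsymbol\theta_I):=\int_{B_I}\beta(G_I(\Psi_I(\boldsymbol x)))\,\det\big[DG_I(\Psi_I(\boldsymbol x))\,D\Psi_I(\boldsymbol x)\big]\,d\boldsymbol x.
$$

Each $h_I$ is continuous by dominated convergence. It is identically zero if $I$ is not of the form $I(\boldsymbol\xi)$, because $B_I$ is then empty.

**Step 4: the terms with $|I|\ge m$ vanish.** If $|I|>m$, then $D\Psi_I$ has fewer than $n$ rows, so the determinant is zero.

If $|I|=m$, both Jacobians are square. Let $u=\beta(G_I)\det DG_I$ on the set

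$$
\{(\boldsymbol\xi,\boldsymbol z)\mid\boldsymbol\xi\in\Lambda,\ I(\boldsymbol\xi)=I,\ \|\boldsymbol z\|\le\rho\},
$$

and let $u=0$ elsewhere. This is a bounded Borel function, and

$$
h_I(\boldsymbol\theta_I)=\int_Bu(\Psi_I(\boldsymbol x))\det D\Psi_I(\boldsymbol x)\,d\boldsymbol x.
$$

On $\partial B$, the map $\Psi_I$ agrees with $\boldsymbol x\mapsto(\hat{\boldsymbol\xi},\boldsymbol x_{I^c})$. The latter map has zero Jacobian determinant because $m\ge1$. So $h_I\equiv0$ by (5), and (4) follows.

**Step 5: $h_I$ vanishes on $Z_I$.** Let $\bar{\boldsymbol x}\in B_I$, $\boldsymbol\xi=\boldsymbol\sigma(\bar{\boldsymbol x})$ and $\boldsymbol\varphi=\Phi_{\boldsymbol\theta}(\bar{\boldsymbol x})$. Put $p_j=\theta_j$ for $j\in I$ and $p_j=\bar x_j$ for $j\notin I$. Then $b_j(\boldsymbol\xi)=\varphi_j-d_j(\boldsymbol\xi)p_j$. With $\kappa:=\gamma(\boldsymbol\xi)-\sum_jd_j(\boldsymbol\xi)p_j^2$, we obtain the identity

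$$
\boldsymbol\xi^\top\boldsymbol g(\boldsymbol x,\boldsymbol y)=\kappa+2\boldsymbol\varphi^\top\boldsymbol x+\sum_{j=1}^nd_j(\boldsymbol\xi)(y_j-2p_jx_j+p_j^2).\tag{8}
$$

At $(\bar{\boldsymbol x},\bar{\boldsymbol x}^2)$, the summands with $j\notin I$ are zero and the others are nonpositive. Therefore

$$
\delta\le\kappa+2\boldsymbol\varphi^\top\bar{\boldsymbol x}.\tag{9}
$$

Now suppose that $\boldsymbol\theta_I\in Z_I$. Choose $(\boldsymbol x,\boldsymbol y)\in Z$ with $\boldsymbol x_I=\boldsymbol\theta_I$ and $\boldsymbol y_I=\boldsymbol\theta_I^2$. At this point, the summands in (8) with $j\in I$ are zero and the others are nonnegative. Hence $\kappa+2\boldsymbol\varphi^\top\boldsymbol x\le0$. Together with (9), this gives

$$
\delta\le2\boldsymbol\varphi^\top(\bar{\boldsymbol x}-\boldsymbol x)\le4\rho\|\boldsymbol\varphi\|,
$$

so $\|\boldsymbol\varphi\|>\varepsilon$. Thus $\beta(\Phi_{\boldsymbol\theta})=0$ on $B_I$, and $h_I(\boldsymbol\theta_I)=0$. This proves (a).

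**Step 6: proof of (b).** Fix $\boldsymbol\theta$. The set $K:=\{\boldsymbol x\in B\mid|I(\boldsymbol\sigma(\boldsymbol x))|\le m-1\}$ is compact, because having at least $m$ negative entries is an open condition on $\boldsymbol d$. By (4), some point of $K$ satisfies $\|\Phi_{\boldsymbol\theta}\|\le\varepsilon$.

Neither $K$ nor $\Phi_{\boldsymbol\theta}$ depends on $\varepsilon$, which can be arbitrarily small. Hence $\Phi_{\boldsymbol\theta}(\bar{\boldsymbol x})=\boldsymbol 0$ for some $\bar{\boldsymbol x}\in K$. For this point, (8) is (6), and (9) gives $\kappa\ge\delta>0$. □

### Proof of Theorem 1

*Proof* If (i) holds for $\boldsymbol x$, the point masses at the vectors $\boldsymbol x_I$ prove (ii). Lemma 1(a) shows that (iii) implies (i).

To prove that (ii) implies (iii), suppose that both the measures $\mu_I$ and the functions $h_I$ exist. For a function $h$ on $\mathbb R^n$ and $J\subseteq[n]$, define

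$$
(T_Jh)(\boldsymbol\theta_J):=\sum_{S\subseteq J}(-1)^{|J\setminus S|}h(\boldsymbol\theta^S),
$$

where $\boldsymbol\theta^S$ agrees with $\boldsymbol\theta$ on $S$ and is zero elsewhere. If $h$ depends only on $\boldsymbol\theta_I$, then $T_Jh=0$ for $J\not\subseteq I$, and Möbius inversion gives $h=\sum_{J\subseteq I}T_Jh$. Also, $T_\emptyset1=1$ and $T_J1=0$ for $J\ne\emptyset$.

All the functions are continuous and all the measures have compact support, so the integrals below exist. Consistency and (4) give

$$
\sum_{|I|\le m-1}\int h_I\,d\mu_I
=\sum_{|I|\le m-1}\ \sum_{J\subseteq I}\int T_Jh_I\,d\mu_J
=\sum_{|J|\le m-1}\int T_J1\,d\mu_J=1.
$$

But the left side is zero, because $h_I$ vanishes on the support of $\mu_I$. This contradiction proves the equivalence.

It follows that $\omega_{m-1}=\omega$, and (3) gives $\Delta_{m-1}=\operatorname{conv}(\Delta)$. □

### Proof of Theorem 2

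Let $\tau<\omega(\boldsymbol c)$, so that Lemma 1 applies. For each $\boldsymbol\theta\in\mathbb R^n$, fix one certificate from Lemma 1(b). Denote its multiplier by $\boldsymbol\xi^{\boldsymbol\theta}$ and put $I^{\boldsymbol\theta}:=I(\boldsymbol\xi^{\boldsymbol\theta})$.

A *node* is a pair $\nu=(H,\boldsymbol\eta)$ with $H\subseteq[n]$ and $\boldsymbol\eta\in\mathbb R^H$. Let $P^\nu$ and $Z^\nu$ be the subsets of $P$ and $Z$ on which $\boldsymbol x_H=\boldsymbol\eta$ and $\boldsymbol y_H=\boldsymbol\eta^2$. Define

$$
\operatorname{Box}(\nu):=\prod_{j=1}^n\{x_j\mid(\boldsymbol x,\boldsymbol y)\in Z^\nu\}.
$$

We say that $\nu$ has *width at most $r$* if $|I^{\boldsymbol\theta}\setminus H|\le r$ for all $\boldsymbol\theta\in\operatorname{Box}(\nu)$. The node with $H=\emptyset$ has width at most $m-1$.

**Lemma 2** *Suppose that $\nu=(H,\boldsymbol\eta)$ has width at most $r$ and $Z^\nu\ne\emptyset$. Then $r\ge1$, and there is a set $H'\subseteq[n]\setminus H$ with $|H'|\le(8r+1)^{m+1}$ that meets $I^{\boldsymbol\theta}$ for every $\boldsymbol\theta\in\operatorname{Box}(\nu)$.*

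*Proof* Put $v_j:=\max\{y_j-x_j^2\mid(\boldsymbol x,\boldsymbol y)\in Z^\nu\}$. Then $v_j\ge0$, with $v_j=0$ for $j\in H$. If $(\boldsymbol x,\boldsymbol y)$ and $(\boldsymbol x',\boldsymbol y')$ are in $Z^\nu$, so is their midpoint. Hence

$$
v_j\ge\frac{y_j-x_j^2}{2}+\frac{y_j'-(x_j')^2}{2}+\frac{(x_j-x_j')^2}{4}\ge\frac{y_j-2x_j'x_j+(x_j')^2}{4}.\tag{10}
$$

Let $\boldsymbol\theta\in\operatorname{Box}(\nu)$, and write $\boldsymbol d=\boldsymbol d(\boldsymbol\xi^{\boldsymbol\theta})$ and $I=I^{\boldsymbol\theta}$. For each $j\in I$, the number $p_j=\theta_j$ equals $x_j'$ for some point of $Z^\nu$. The left side of (6) is nonpositive on $Z^\nu$, so (10) gives

$$
\kappa+\sum_{j\notin I}d_j(y_j-x_j^2)\le4\sum_{j\in I\setminus H}|d_j|v_j\qquad\text{for all }(\boldsymbol x,\boldsymbol y)\in Z^\nu.\tag{11}
$$

Since $\kappa>0$, the right side is positive. Thus $r\ge1$ and $M:=\max_{j\in I\setminus H}|d_j|v_j>0$. For $l\notin I$, evaluating (11) at a point that attains $v_l$ gives $0\le d_lv_l\le4rM$. Therefore the vector $\boldsymbol u^{\boldsymbol\theta}:=(d_jv_j/M)_{j\in[n]}$ satisfies

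$$
\min_ju_j^{\boldsymbol\theta}=-1,\qquad\|\boldsymbol u^{\boldsymbol\theta}\|_\infty\le4r.
$$

All these vectors lie in the subspace $\{(d_j(\boldsymbol\xi)v_j)_j\mid\boldsymbol\xi\in\mathbb R^{m+1}\}$, which has dimension at most $m+1$. Choose a maximal subset $U$ of them with pairwise $\ell_\infty$ distances at least $1$. Within the subspace, the open balls of radius $1/2$ about the points of $U$ are disjoint and lie in the ball of radius $4r+1/2$. Comparing volumes gives $|U|\le(8r+1)^{m+1}$.

For each $\boldsymbol u\in U$, choose an index $j$ with $u_j=-1$, and let $H'$ be the set of chosen indices. These indices have $v_j>0$, so $H'\cap H=\emptyset$. By maximality, every $\boldsymbol u^{\boldsymbol\theta}$ is at distance less than $1$ from some $\boldsymbol u\in U$. At the index $j$ chosen for that $\boldsymbol u$, we have $u_j^{\boldsymbol\theta}<0$, and so $j\in I^{\boldsymbol\theta}$. □

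*Proof of Theorem 2* We first record how $N$ acts on a node $\nu=(H,\boldsymbol\eta)$. The affine function $\sum_{j\in H}(y_j-2\eta_jx_j+\eta_j^2)$ is nonnegative on $P$ and vanishes there exactly on $P^\nu$. Hence, if a point of $P^\nu$ is a convex combination of points of $P$ with positive weights, all those points belong to $P^\nu$.

Let $H'\subseteq[n]\setminus H$. Applying the inclusion $N^{k+1}(P)\subseteq\operatorname{conv}(N^k(P)\cap E_j)$ once for each $j\in H'$, we obtain

$$
N^{k+|H'|}(P)\cap P^\nu\subseteq\operatorname{conv}\bigcup_{\nu'}\big(N^k(P)\cap P^{\nu'}\big)\qquad(k\ge0).\tag{12}
$$

Here $\nu'$ ranges over the nodes $(H\cup H',\boldsymbol\eta')$ with $\boldsymbol\eta'_H=\boldsymbol\eta$.

Put $R_r:=\sum_{s=1}^r(8s+1)^{m+1}$. We prove by induction on $r$ that every node $\nu$ of width at most $r$ satisfies

$$
t-\boldsymbol c^\top\boldsymbol x>\tau\qquad\text{on }N^{R_r}(P)\cap P^\nu.\tag{13}
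$$

If $Z^\nu=\emptyset$, the inequality holds on all of $P^\nu$. By Lemma 2, this covers the case $r=0$.

Otherwise take $H'$ from Lemma 2. Every node $\nu'$ in (12) has $\operatorname{Box}(\nu')\subseteq\operatorname{Box}(\nu)$. Since $H'$ meets $I^{\boldsymbol\theta}\setminus H$ for every $\boldsymbol\theta$ in this box, $\nu'$ has width at most $r-1$. We also have $R_r\ge R_{r-1}+|H'|$. So (12) with $k=R_{r-1}$, together with the induction hypothesis, gives (13).

Applying (13) with $H=\emptyset$ and $r=m-1$ shows that $t-\boldsymbol c^\top\boldsymbol x>\tau$ on $N^R(P)$. This holds for every $\boldsymbol c$ and every $\tau<\omega(\boldsymbol c)$, so (3) gives $\pi(N^R(P))\subseteq\operatorname{conv}(\Delta)$. The reverse inclusion holds because $\pi(N^R(P))$ is convex and contains $\Delta$. □
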